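# Deciding Modular Equivalence on Finite Inputs for Guarded Two-Variable Programs with Finitely Ambiguous Linear Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two modules are modularly equivalent if their stable models are in a one-to-one correspondence that preserves the visible predicates. We show that modular equivalence over all finite universes is decidable for a class of non-ground programs whose hidden predicates need not be determined by the visible ones. The programs use two variables and unary and binary predicates, and are guarded by visible predicates. They may contain choice rules, unstratified negation, count aggregates with constant bounds, and any number of linearly recursive modules, provided that the modules mentioning hidden predicates derive each stable model in a bounded number of ways. The problem becomes undecidable if this proviso is dropped, if one rule is allowed to be nonlinear, or if only the projections of the stable models are compared. The decision procedure rests on an identity test, over simple graphs of unbounded degree, for partition functions with commuting and anticommuting variables.

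## 1 Introduction

The module theorem (Oikarinen and Janhunen 2008) describes the stable models of a program in terms of the stable models of its parts. One of its main purposes is to justify replacement: a module can be exchanged for a *modularly equivalent* one, that is, for one whose stable models correspond one-to-one to its own and agree with them on the visible atoms. Babb and Lee (2012) proved a module theorem for first-order modules, which covers non-ground programs with choice rules and the count aggregate. At that level a replacement can be justified for all inputs at once, if one can tell that the two modules are equivalent.

This is difficult for two reasons. First, there are infinitely many inputs, and related equivalence problems for non-ground programs are undecidable (Eiter et al. 2005). Second, two encodings usually have different hidden predicates. Even for ground programs, the verification method of Janhunen and Oikarinen (2007) assumes that the visible atoms determine the hidden ones. For non-ground programs there are proof methods (Harrison and Lierler 2016; Cabalar et al. 2020) and a reduction to theorem proving for tight programs with defined hidden predicates (Fandinno et al. 2023). These are not decision procedures.

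In this paper we give a decision procedure that allows hidden predicates to be guessed. It applies to guarded two-variable programs with counting and linear recursion, over finite universes, when the modules that mention hidden predicates have a bounded number of derivations. For example, a program may guess a hidden coloring, matching, spanning tree or Hamiltonian cycle of an input digraph. The one-to-one correspondence in the definition is what makes this possible. For the same programs, it is undecidable whether the stable models have the same visible parts. We also show that neither linearity nor the bound on derivations can be removed.

The closest earlier results come from two areas. Finite satisfiability is decidable for two-variable logic with counting (Grädel et al. 1997), for its extension by two trees (Charatonik and Witkowski 2016), and for two-variable logic with arbitrarily many successors (Jeż et al. 2026). These results concern the existence of a model, whereas we have to compare numbers of models on every input. Cai and Young (2025) use invariant theory to decide whether two finite sets of tensors give the same value to every tensor network. Their networks have bounded degree and may have loops and parallel edges. We need unbounded degree, simple graphs, and anticommuting variables to express recursion. Our method is different: we add up the squared differences over a sufficient family of inputs, with weights chosen so that the sums satisfy a computable recurrence.

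Section 2 collects the background. Section 3 presents the identity test, and Section 4 states the main theorem. Section 5 gives an example, and Section 6 presents the undecidability results. All proofs are in Appendix A.

## 2 Preliminaries

### *2.1 Review: Stable Models of First-Order Formulas*

We use the semantics of Ferraris et al. (2011). Let $F$ be a sentence, $\mathbf p$ a list of predicate constants, and $\mathbf u$ a matching list of predicate variables. Write $\mathbf u\le\mathbf p$ for componentwise inclusion and $\mathbf u<\mathbf p$ for its strict version. Then $\mathrm{SM}[F;\mathbf p]$ is

$$F\wedge\neg\exists\mathbf u\,(\mathbf u<\mathbf p\wedge F^*(\mathbf u)).$$

The operation $*$ replaces each $p_i$ by $u_i$ in atoms, commutes with $\wedge,\vee,\forall,\exists$, and sends $G\to H$ to $(G^*\to H^*)\wedge(G\to H)$. The formula $\neg G$ abbreviates $G\to\bot$. If $\mathbf u\le\mathbf p$, then $G^*$ implies $G$, by induction on $G$. Hence $(\neg G)^*$ is then equivalent to $\neg G$.

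As in the language RASPL-1 (Lee et al. 2008), a choice $\{H\}$ in the head of a rule means $H\vee\neg H$. For a positive integer $b$, the count aggregate $b\{y:G\}$ abbreviates the formula saying that $G$ has $b$ distinct witnesses. We also write it as $\exists^{\ge b}y\,G$.

### *2.2 Review: First-Order Modules*

A *module* (Babb and Lee 2012) is a triple $\mathbf F=(F,\mathcal I,\mathcal O)$. Here $F$ is a sentence, and the disjoint sets $\mathcal I$ of *inputs* and $\mathcal O$ of *outputs* together contain its predicates. Its stable models are the models of $\mathrm{SM}[\mathbf F]=\mathrm{SM}[F;\mathcal O]$.

Two modules $(F_1\wedge H,\mathcal I_1,\mathcal O_1)$ and $(F_2\wedge H,\mathcal I_2,\mathcal O_2)$ are *joinable* if

- their outputs are disjoint,
- no strongly connected component of the predicate dependency graph of $F_1\wedge F_2\wedge H$ meets both $\mathcal O_1$ and $\mathcal O_2$, and
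- neither $F_i$ has a strictly positive occurrence of an output of the other module.

Their *join* $\mathbf F_1\sqcup\mathbf F_2$ has the sentence $F_1\wedge F_2\wedge H$, the outputs $\mathcal O_1\cup\mathcal O_2$, and the remaining predicates as inputs.

*Theorem 1* (*Module Theorem, Babb and Lee 2012*)
If $\mathbf F_1$ and $\mathbf F_2$ are joinable, then $\mathrm{SM}[\mathbf F_1\sqcup\mathbf F_2]$ is equivalent to $\mathrm{SM}[\mathbf F_1]\wedge\mathrm{SM}[\mathbf F_2]$.

### *2.3 Review: D-Finite Series*

A formal power series over $\mathbb Q$ in finitely many variables is *algebraic* if it satisfies a nontrivial polynomial equation over the rational functions. It is *D-finite* if, for each variable, it satisfies a nontrivial linear differential equation in that variable with polynomial coefficients. The *diagonal* of $\sum c_{ij\mathbf k}\,x^iy^j\mathbf z^{\mathbf k}$ in $x,y$ is $\sum c_{ii\mathbf k}\,x^i\mathbf z^{\mathbf k}$. We use three standard facts.

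- **(S1)** Over a field of characteristic zero, the diagonal of a rational power series in two variables is algebraic (Stanley 1999, Theorem 6.3.3).
- **(S2)** Algebraic series are closed under sums, products and inverses of units, and they are D-finite (Lipshitz 1989).
- **(S3)** D-finite series are closed under linear combinations, products and diagonals, and therefore under coefficientwise products (Lipshitz 1988, 1989).

These facts are effective: equations for the result can be computed from equations for the arguments. See Bostan et al. (2017) for (S1), and Lipshitz's proofs or Kauers (2023) for the others.

Identifying two variables also preserves D-finiteness effectively. Indeed, $F(xz,z)$ is D-finite by the chain rule, and $F(z,z)$ is the diagonal of $F(xz,z)/(1-x)$.

## 3 An Identity Test for Partition Functions

Let $\Sigma$ and $\Delta$ be finite alphabets. A *multigraph* $\Gamma$ has a vertex set $[n]=\{1,\dots,n\}$ with $n\ge1$, a label $\pi(v)\in\Sigma$ at each vertex, and a finite list of *arcs* $(u,v,t)$ with tail $u$, head $v$ and label $t\in\Delta$. It is a *simple graph* if it has no loops and any two vertices are joined by at most one arc, counting both directions.

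A *superalgebra* is a finite-dimensional associative $\mathbb Q$-algebra with unit, graded into an even and an odd part, in which even elements are central and odd elements anticommute. Commutative algebras and exterior algebras are examples. In tensor products, odd elements from different factors anticommute too.

For $a\in\mathcal A$, let $a^{(v)}$ be its copy in the $v$th factor of $\mathcal A^{\otimes n}$. For $R=\sum_j a_j\otimes b_j$, put $R^{(u,v)}=\sum_j a_j^{(u)}b_j^{(v)}$. The map $R\mapsto R^{(u,v)}$ is an algebra homomorphism.

*Definition 1* (*Partition Function*)
A *presentation* consists of

- a superalgebra $\mathcal A$ and a finite-dimensional commutative $\mathbb Q$-algebra $\mathcal B$,
- for each $\pi\in\Sigma$, a linear map $\lambda_\pi:\mathcal A\to\mathcal B$ that vanishes on odd elements,
- for each $t\in\Delta$, an even element $R_t\in\mathcal A\otimes\mathcal A$, and
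- a linear map $\beta:\mathcal B\to\mathbb Q$.

Its *partition function* is

$$f(\Gamma)=\beta\,\Lambda\Big(\prod_{(u,v,t)\text{ an arc of }\Gamma}R_t^{(u,v)}\Big),$$

where $\Lambda$ is the linear map with $\Lambda(a_1^{(1)}\cdots a_n^{(n)})=\prod_v\lambda_{\pi(v)}(a_v)$.

These functions are finitely presented relatives of the mixed partition functions of Regts and Sevenster (2021).

For $b\ge1$, the *$b$-profile* of a vertex consists of its label and its numbers of outgoing and of incoming arcs of each label, each number capped at $b$. The *$b$-census* of a multigraph gives the number of vertices of each $b$-profile, again capped at $b$.

*Proposition 1* (*Closure Properties*)
The following are partition functions, and presentations for them can be computed.

(a) Rational linear combinations and products of partition functions.

(b) Given maps $\hat\Sigma\to\Sigma$ and $\hat\Delta\to\Delta$, the composition of a partition function with this relabeling. Also the function $\Gamma\mapsto\sum\hat f(\hat\Gamma)$, where $\hat f$ is a partition function and $\hat\Gamma$ ranges over the labelings that are mapped to $\Gamma$.

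(c) The functions $\theta(\text{$b$-census of }\Gamma)\cdot\prod_v c(\text{$b$-profile of }v)$, for rational-valued $\theta$ and $c$.

(d) On simple graphs, $\det L(\Gamma)$. Here $L(\Gamma)$ has $k$ indices for each vertex and each arc. It is a sum of fixed rational matrices: $L_{\pi(v)}$ on the indices of each vertex $v$, and $L_t$ on the indices of $u$, $v$ and $e$ for each arc $e=(u,v,t)$.

*Theorem 2* (*Identity Test*)
Given a presentation, it is decidable whether its partition function vanishes on all simple graphs.

The proof has three steps. A dimension argument shows that a minimal graph with $f\neq0$ is sparse. Sparseness gives a nonnegative weight that suppresses loops and parallel arcs. Finally, if each vertex is also weighted by the factorial of its degree, the weighted sums of $f^2$ have a D-finite generating function.

The first step resembles rank concentration in polynomial identity testing (Agrawal et al. 2013). The last is in the tradition of Gessel's (1990) enumeration of regular graphs. Bostan et al. (2020) apply D-finiteness to an inclusion problem for unambiguous automata.

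## 4 Deciding Modular Equivalence

### *4.1 Guarded Linear Programs*

From now on, signatures consist of unary and binary predicate constants, and universes are finite and nonempty. A distinguished element can be supplied by a unary input predicate. A *two-variable formula* is built from atoms and equalities in the variables $x,y$ by connectives and the quantifiers $\exists^{\ge b}x$ and $\exists^{\ge b}y$.

*Definition 2* (*Linear Module*)
A module $(F,\mathcal I,\mathcal O)$ is *linear* if $F$ is a conjunction of universal closures of two-variable *rules*

$$A\wedge C\to H\vee D, \tag{1}$$

where

- $A$ is $\top$ or an atom with a predicate in $\mathcal O$,
- $H$ is $\bot$ or an atom with a predicate in $\mathcal O$, and
- members of $\mathcal O$ occur in $C$ and $D$ only in the scope of negation.

The restriction concerns only the module's own outputs. Outputs of other modules may occur freely in $C$ and $D$, also within aggregates. Choice rules have $D=\neg H$. Constraints can be collected in a module without outputs.

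A *program* $P$ consists of modules $\mathbf F_1,\dots,\mathbf F_k$ whose join is defined, together with a set $\mathbf v$ of *visible* predicates, which comprises the inputs of the join and some of its outputs. The other outputs are *hidden*. The stable models of $P$ are those of the join. The program is *linear* if each $\mathbf F_i$ is linear. A module is *public* if all its inputs and outputs are visible, and *private* otherwise.

*Definition 3* (*Guarded Program*)
A *guard* is a nonempty disjunction of atoms $e(x,y)$ or $e(y,x)$ with $e$ visible. A program is *guarded* if every rule satisfies two conditions:

- if both $x$ and $y$ are free in the rule, then a guard is a conjunct of $C$;
- if a subformula $\exists^{\ge b}x\,G$ or $\exists^{\ge b}y\,G$ has a free variable, then a guard is a conjunct of $G$.

Thus aggregates without free variables need no guard.

*Definition 4* (*Support Graph and Derivation*)
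Let $\mathbf F_i$ be a linear module and $I$ an interpretation. The nodes of the *support graph* are $\top$ and the ground atoms that are true in $I$ and have a predicate among the outputs of $\mathbf F_i$. There is an edge from $H$ to $A$ if some ground instance of a rule (1) has $I\models A\wedge C\wedge\neg D\wedge H$. A *derivation* selects one successor for every atom node, in such a way that every atom node reaches $\top$. We write $d_i(I)$ for the number of derivations.

*Lemma 1*
For a linear module $\mathbf F_i$ with sentence $F_i$, we have $I\models\mathrm{SM}[\mathbf F_i]$ iff $I\models F_i$ and $d_i(I)>0$.

*Definition 5* (*Finite Ambiguity*)
A linear program is *$K$-ambiguous* if $d_i(I)\le K$ for each of its private modules $\mathbf F_i$ and each of its finite stable models $I$. It is *finitely ambiguous* if it is $K$-ambiguous for some $K$.

A nonrecursive module, in which $A$ is always $\top$, has at most one derivation. So does a module that follows a partial function to a root. The definition does not limit the number of stable models with a given visible part, and it places no condition on public modules.

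### *4.2 Statement of the Theorem*

For an interpretation $V$ of $\mathbf v$, let $c_P(V)$ be the number of stable models of $P$ whose restriction to $\mathbf v$ is $V$. The next definition is that of Oikarinen and Janhunen (2008), required on every finite universe.

*Definition 6* (*Modular Equivalence*)
Programs $P$ and $P'$ with the same inputs and the same visible predicates are *modularly equivalent* if $c_P(V)=c_{P'}(V)$ for every finite $V$.

By Theorem 1, joining a public module multiplies $c_P$ by the indicator function of that module's stable models. So equivalent programs stay equivalent in every public context that is joinable with both.

*Theorem 3* (*Decidability of Modular Equivalence*)

(a) Given a guarded linear program and $K\ge1$, it is decidable whether the program is $K$-ambiguous.

(b) There is an algorithm that, given two finitely ambiguous guarded linear programs with the same inputs and visible predicates, decides whether they are modularly equivalent.

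The algorithm in (b) does not need to be given the bound $K$. There is no restriction on the size or the degree of the inputs.

## 5 Example: Comparing RASPL-1 Programs with Hidden Spanning Trees

Take the inputs `edge`, `at` and `goal`. A public module of constraints requires that `at` and `goal` each hold for exactly one element. It also requires that every element have exactly two outgoing and two incoming edges. For outgoing edges this reads

$$\leftarrow not\ 2\{Y:\texttt{edge}(X,Y)\}.\qquad\leftarrow 3\{Y:\texttt{edge}(X,Y)\}.$$

The program $P$ adds three modules, one on each line below, and hides `in` and `reach`:

$$\begin{array}{l}
\{\texttt{in}(X,Y)\}\leftarrow\texttt{edge}(X,Y),\ not\ \texttt{at}(X).\\
\texttt{reach}(X)\leftarrow\texttt{at}(X).\qquad\texttt{reach}(X)\leftarrow\texttt{reach}(Y),\ \texttt{edge}(X,Y),\ \texttt{in}(X,Y).\\
\leftarrow 2\{Y:\texttt{edge}(X,Y),\ \texttt{in}(X,Y)\}.\qquad\leftarrow not\ \texttt{reach}(X).
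\end{array}$$

The program $P'$ uses `goal` in place of `at` in these three modules. Both programs are guarded, linear and 1-ambiguous, so Theorem 3 applies.

On an admissible input, $c_P$ counts the spanning trees directed toward the `at` vertex, and $c_{P'}$ counts those directed toward the `goal` vertex. By the matrix-tree theorem (Tutte 1948), these numbers are cofactors of the Laplacian matrix. Its rows and columns sum to zero, so all its cofactors are equal. Hence the programs are equivalent.

Without the degree constraints they are not equivalent, as a single edge from the `goal` vertex to the `at` vertex shows. The algorithm reaches both conclusions without being given any relation between the hidden predicates of the two programs.

The reachability module in the example of Babb and Lee (2012, Section 5) is also guarded and linear. Its number of derivations is unbounded, so it is covered when it is public. Their clique constraint is not guarded, but becomes so if non-adjacency is supplied as an input predicate.

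## 6 Limits of Decidability

*Theorem 4* (*Undecidability*)
The following problems are undecidable.

(a) Modular equivalence of guarded programs without hidden predicates that are linear except for one rule, in which $A$ is a conjunction of two output atoms.

(b) The same problem where, instead, $H$ is a disjunction of two output atoms in one rule.

(c) Whether the finite stable models of two 1-ambiguous guarded linear programs have the same restrictions to the visible predicates.

(d) Modular equivalence of guarded linear programs, without the assumption of finite ambiguity.

In (c) and (d), unary hidden predicates suffice. In (c), no recursion is needed.

Parts (a) and (b) are in the spirit of known results on two-variable logics with recursion (Grädel et al. 1999). Part (c) and Theorem 3 recall the situation for finite automata, where equivalence with multiplicities is a matter of linear algebra (Schützenberger 1961) and is easier than language equivalence. Part (d) holds because a difference between two numbers of stable models can simulate a nonlinear rule. Its proof uses a form of the signed domination formula from network reliability (Satyanarayana and Prabhakar 1978).

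## 7 Conclusion

For finitely ambiguous guarded linear two-variable programs, the equivalence that the module theorem needs for replacement can be decided over all finite inputs, even if hidden predicates are guessed. Nonlinear rules, unbounded ambiguity, and comparison by projection each make the problem undecidable. We have not bounded the complexity of the procedure. We also leave open whether guardedness can be dropped, and whether finite ambiguity is decidable when no bound is given.

## Appendix A Proofs

### *A.1 Proof of Proposition 1*

*Proof*
(a) Take two presentations, marked by one and two primes.

For a linear combination, use $\mathcal A'\times\mathcal A''$ and $\mathcal B'\times\mathcal B''$, with $\lambda_\pi$ acting componentwise and $R_t=R_t'+R_t''$. The projections onto $\mathcal A'$ and $\mathcal A''$ are homomorphisms that take $R_t$ to $R'_t$ and $R''_t$. So $\Lambda$ returns the pair of the original values. Let $\beta$ be the required combination of $\beta'$ and $\beta''$.

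For a product, take tensor products of the algebras and of the linear maps, and let $R_t$ be the product of the images of $R'_t$ and $R''_t$. Expand into homogeneous pure tensors and regroup the factors by vertex. A sign can arise only if some factor at some vertex is odd, and then the term evaluates to zero.

(b) For the composition, give each label the data of its image. For the sum, let $\lambda_\pi$ and $R_t$ be the sums of the data of their preimages, and use multilinearity.

(c) Capped count vectors form a finite commutative monoid under capped addition. Let $\mathcal A$ be the monoid algebra of capped counts of outgoing and incoming labels, and $\mathcal B$ the monoid algebra of censuses. Put $R_t=[\text{one outgoing }t]\otimes[\text{one incoming }t]$. For a basis element $m$ of $\mathcal A$, put

$$\lambda_\pi(m)=c(\pi,m)\,[\text{one vertex of profile }(\pi,m)].$$

Let $\beta$ be the linear extension of $\theta$.

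(d) Take anticommuting generators $\bar\psi_i,\psi_i$ for each index $i$ of a matrix $L$. Then

$$\exp\Big(\sum_{i,j}L_{ij}\bar\psi_i\psi_j\Big)=\prod_i\Big(1+\bar\psi_i\sum_jL_{ij}\psi_j\Big),$$

and the coefficient of $\prod_i\bar\psi_i\psi_i$ in this element is $\det L$. For $L=L(\Gamma)$, the exponential is a product of even factors, one for each vertex and one for each arc.

Let $\mathcal A$ be the exterior algebra on the $2k$ generators of a vertex, let $\mathcal B=\mathbb Q$, and let $\beta$ be the identity. The generators of an arc occur only in the factor of that arc. Let $R_t$ be the coefficient of their product $\prod\bar\psi_i\psi_i$ in this factor. Let $\lambda_\pi$ multiply by the vertex factor and then take the coefficient of the corresponding product for the vertex. Both products are even, so no signs arise. ∎

### *A.2 Proof of Theorem 2*

*Lemma 2*
Let $a=\dim\mathcal A$. If $f$ is nonzero on some simple graph, then it is nonzero on a simple graph in which every set $U$ of vertices spans at most $a^3|U|$ arcs.

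*Proof*
Choose a simple $\Gamma$ with $f(\Gamma)\ne0$ such that $f$ vanishes on every graph obtained by deleting one or more of its arcs. Extend scalars to $\mathbb C$, and write $R_e$ for the factor of the arc $e$. For all complex numbers $\rho_e$,

$$\beta\Lambda\Big(\prod_e(R_e-\rho_e)\Big)=f(\Gamma)\neq0,$$

because all other terms of the expansion are multiples of values on graphs with fewer arcs. Let $e_1,\dots,e_m$ be the arcs within $U$. It follows that

$$(R_{e_1}-\rho_1)\cdots(R_{e_m}-\rho_m)\ne0\quad\text{for all }\rho_1,\dots,\rho_m. \tag{A1}$$

These factors are central in the algebra $J_0=\mathbb C\otimes\mathcal A^{\otimes U}$, which has dimension $a^{|U|}$. We choose $\rho_1,\rho_2,\dots$ in turn and define ideals $J_j=(R_{e_j}-\rho_j)J_{j-1}$.

Since $\dim(\mathcal A\otimes\mathcal A)=a^2$, the element $R_{e_j}$ is a root of a monic polynomial of degree $a^2$. So a product of $a^2$ maps of the form $R_{e_j}-\rho$ is zero on $J_{j-1}$. The nullity of a product is at most the sum of the nullities. Hence one of these maps has nullity at least $a^{-2}\dim J_{j-1}$ on $J_{j-1}$, and we use it to define $J_j$. By (A1), $J_m\neq0$. Therefore

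$$1\le a^{|U|}(1-a^{-2})^m\le a^{|U|}\exp(-m/a^2),$$

and $m\le a^2|U|\ln a\le a^3|U|$. ∎

Suppose that every arc label $t$ has an integer *charge* $\varepsilon(t)$. A multigraph is *balanced* if, at each vertex, the charges of the incoming arcs sum to zero. By $\deg v$ we mean the in-degree of $v$ plus its out-degree.

*Lemma 3*
Let $g$ be a partition function. Put

$$S(n,m)=\frac1{m!}\sum_\Gamma g(\Gamma)\prod_{v}(\deg v)!\,,$$

where $\Gamma$ ranges over the balanced multigraphs with vertex set $[n]$ and a list of $m$ arcs. Then $\sum_{n\ge1,\,m\ge0}S(n,m)\,z^{n+m}$ is D-finite, and an equation for it can be computed from the presentation and the charges.

*Proof*
**Step 1: summing over multigraphs.** Adjoin central even variables $\eta,\xi,\xi^{-1}$ to $\mathcal A$. They record the degree and the incoming charge. Define

$$\lambda(a\,\eta^j\xi^l)=\begin{cases}j!\sum_\pi\lambda_\pi(a)&\text{if }l=0,\\0&\text{otherwise,}\end{cases}\qquad R=\sum_tR_t\cdot(\eta\otimes\eta\,\xi^{\varepsilon(t)}).$$

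Let $\Lambda_n$ apply $\lambda$ in each of $n$ tensor factors and multiply the results. Expanding the power shows that

$$S(n,m)=\frac1{m!}\,\beta\Lambda_n\Big(\Big(\sum_{u,v\in[n]}R^{(u,v)}\Big)^m\Big).$$

Since $R$ is even, we can write $R=\sum_{i=1}^N\eta a_i\otimes\eta b_i$, where $a_i,b_i\in\mathcal A[\xi,\xi^{-1}]$ are both even or both odd. Call the index $i$ even or odd accordingly. Put $\alpha_i=\sum_v(\eta a_i)^{(v)}$ and $\gamma_i=\sum_v(\eta b_i)^{(v)}$. Then $\sum_{u,v}R^{(u,v)}=\sum_i\alpha_i\gamma_i$, and the summands on the right commute. Hence

$$S(n,m)=\sum_{|\mathbf k|=m}\frac1{\mathbf k!}\,\beta\Lambda_n\Big(\prod_i(\alpha_i\gamma_i)^{k_i}\Big), \tag{A2}$$

where $|\mathbf k|=\sum k_i$ and $\mathbf k!=\prod k_i!$. For odd $i$ we have $\alpha_i^2=0$, so we restrict to $k_i\le1$ for these indices.

**Step 2: reducing to one vertex.** Adjoin formal variables $X_i,Y_i$ with the parity of $a_i$, subject to the same sign rules. Write monomials in these variables on the left, and apply $\lambda$ and $\Lambda_n$ to their coefficients. The element $\Omega=\sum_i(X_ia_i+Y_ib_i)$ is even. Put

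$$\varphi=\lambda(\exp(\eta\Omega))=\sum_{j\ge0}\lambda(\Omega^j)=\lambda\big((1-\Omega)^{-1}\big).$$

The second equality is where the factorial weights are used. We have

$$\Lambda_n\exp\Big(\sum_i(X_i\alpha_i+Y_i\gamma_i)\Big)=\Lambda_n\prod_v\exp(\eta\Omega)^{(v)}=\varphi^n. \tag{A3}$$

No signs arise in the last step. In each term of $\exp(\eta\Omega)$, the monomial and its coefficient have the same parity, and $\lambda$ vanishes on odd coefficients.

Let $(XY)^{\mathbf k}=\prod_i(X_iY_i)^{k_i}$, and let $o(\mathbf k)$ be the sum of the $k_i$ with $i$ odd. For odd $i$ we have $X_i\alpha_iY_i\gamma_i=-X_iY_i\alpha_i\gamma_i$. So the coefficient of $(XY)^{\mathbf k}$ in the first exponential of (A3) is

$$(-1)^{o(\mathbf k)}\,\frac{\prod_i(\alpha_i\gamma_i)^{k_i}}{(\mathbf k!)^2}.$$

With $\Phi=(1-z\varphi)^{-1}-1=\sum_{n\ge1}z^n\varphi^n$, equation (A2) becomes

$$S(n,m)=\sum_{|\mathbf k|=m}(-1)^{o(\mathbf k)}\,\mathbf k!\;\beta\big([z^n(XY)^{\mathbf k}]\,\Phi\big). \tag{A4}$$

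**Step 3: algebraicity.** Let $\mathbf x$ list the even variables among the $X_i,Y_i$, and let $\mathcal E$ be the exterior algebra on the odd ones. In a monomial basis of $\mathcal E$ and a basis of $\mathcal B$, the coordinates of $\varphi$ are power series in $\mathbf x$. We show that they are algebraic.

Let $c\ge1$ bound the absolute values of the exponents of $\xi$ in $\Omega$. Multiply each $X_i$ and $Y_i$ by $(\zeta_1\zeta_2)^c$, and replace $\xi$ by $\zeta_1/\zeta_2$. Then $\Omega$ becomes a polynomial in $\zeta_1,\zeta_2$ without constant term. Its coefficients lie in a finite-dimensional algebra over $\mathbb Q(\mathbf x)$. By Cramer's rule, the coordinates of $(1-\Omega)^{-1}$ are rational power series in $\zeta_1,\zeta_2$ over that field.

Their diagonals keep exactly the terms in which $\xi$ had exponent zero. So by (S1), for each coordinate $\psi(\mathbf x)$ of $\varphi$, the series $\psi(\zeta^c\mathbf x)$ is a root of a nonzero polynomial over $\mathbb Q[\mathbf x,\zeta]$. Replace $\mathbf x$ by $\zeta^{-c}\mathbf x$ in this relation, and take a nonzero coefficient of the polynomial with respect to $\zeta$. The result is a polynomial equation for $\psi(\mathbf x)$ over $\mathbb Q[\mathbf x]$.

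By Cramer's rule again, the coordinates of $\Phi$ are quotients of polynomials in $z$ and the coordinates of $\varphi$. The denominator equals 1 at $z=0$. By (S2), these coordinates are algebraic, and so D-finite.

**Step 4: extracting the series.** For each set $W$ of odd indices, perform the following operations on $\Phi$.

1. Take the coefficient of $\prod_{i\in W}X_iY_i$ in $\mathcal E$, and apply $\beta$.
2. Take the diagonal in $X_i,Y_i$ for every even $i$.
3. Take the coefficientwise product with the D-finite series $(1-z)^{-1}\prod_{i\text{ even}}\sum_jj!\,X_i^j$.
4. Set every $X_i$ equal to $z$, and multiply by $(-z)^{|W|}$.

By (A4), the sum of the results over all $W$ is the required series. By Section 2.3, every operation preserves D-finiteness, and all the constructions are effective. ∎

*Theorem 2*
Given a presentation, it is decidable whether its partition function $f$ vanishes on all simple graphs.

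*Proof*
For each arc label $t$, add a label $\bar t$ with $R_{\bar t}^{(v,u)}=R_t^{(u,v)}$. An arc can now be reversed without changing $f$, and the question is unaffected.

Put $\delta=2a^3$. In the graph given by Lemma 2, every nonempty subgraph has a vertex of degree at most $\delta$. Remove such vertices one at a time, directing the remaining arcs at each removed vertex away from it. This proves:

(∗) If $f$ is nonzero on a simple graph, then it is nonzero on a simple graph with all out-degrees at most $\delta$.

**A weight that detects simple graphs.** We *decorate* multigraphs by enlarging the labels. A vertex receives a *color* in $[2\delta^2+1]$. An arc receives a tail color, a head color, a *slot* in $[\delta]$, and a charge in $\{-\delta,\dots,\delta\}$. For $J\subseteq[\delta]$, define integers $c_J(\boldsymbol\varepsilon)$ by

$$\prod_{i,j\in J,\ i\ne j}(1-\xi_i/\xi_j)=\sum_{\boldsymbol\varepsilon}c_J(\boldsymbol\varepsilon)\prod_{i\in J}\xi_i^{\varepsilon_i}.$$

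All exponents here lie in the range of charges. Give a vertex $v$ the weight $c(v)=0$ unless

(i) the arcs at $v$ record the color of $v$ correctly,

(ii) no tail color of an arc into $v$ equals the head color of an arc out of $v$, and

(iii) the arcs out of $v$ have distinct slots.

If these conditions hold, put $c(v)=c_J(\boldsymbol\varepsilon)$, where $J$ and $\boldsymbol\varepsilon$ are the slots and charges of the arcs out of $v$. This weight depends only on the 2-profile of $v$. By Proposition 1, $g=f^2\prod_vc(v)$ is a partition function of decorated multigraphs.

For an undecorated multigraph $\Gamma$, let $w(\Gamma)$ be the sum of $\prod_vc(v)$ over its balanced decorations. Fix colors and slots that satisfy (i)–(iii) everywhere, and take one variable $\xi_v$ for each vertex. The sum over the balanced choices of charges is the constant term of

$$\prod_v\ \prod_{e\ne e'\text{ out of }v}\big(1-\xi_{\mathrm{head}(e)}/\xi_{\mathrm{head}(e')}\big).$$

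This constant term is the average, over all $\xi_v$ on the unit circle, of the product of $|\xi_{\mathrm{head}(e)}-\xi_{\mathrm{head}(e')}|^2$ over unordered pairs of arcs with a common tail. It is zero if two arcs have the same tail and the same head, and positive otherwise. Conditions (i) and (ii) exclude loops and pairs of opposite arcs. So $w\ge0$, and $w(\Gamma)=0$ unless $\Gamma$ is simple.

Conversely, let $\Gamma$ be simple with out-degrees at most $\delta$. Join $u$ to $u'$ whenever $\Gamma$ has a directed path of length two from $u$ to $u'$. The resulting digraph has no loops and has out-degrees at most $\delta^2$. Each of its nonempty subgraphs therefore has a vertex of degree at most $2\delta^2$, so it has a proper coloring with $2\delta^2+1$ colors. This coloring gives (i) and (ii), and slots can be chosen to give (iii). Hence $w(\Gamma)>0$.

**The test.** Apply Lemma 3 to $g$. The coefficient of $z^\ell$ in the resulting series is

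$$S_\ell=\sum_{n+m=\ell}\frac1{m!}\sum_\Gamma f(\Gamma)^2\,w(\Gamma)\prod_v(\deg v)!\,,$$

where $\Gamma$ has $n$ vertices and $m$ arcs. All terms are nonnegative. By (∗) and the properties of $w$, the function $f$ vanishes on all simple graphs iff every $S_\ell$ is zero.

The computed differential equation yields a recurrence

$$p_r(\ell)S_{\ell+r}+\dots+p_0(\ell)S_\ell=0\qquad(\ell\ge0),$$

with polynomial coefficients and $p_r\ne0$. Choose $\ell_0\ge0$ greater than every integer root of $p_r$. If $S_\ell=0$ for all $\ell\le\ell_0+r$, then every $S_\ell$ is zero. So it suffices to evaluate $f$ on the simple graphs with at most $\ell_0+r$ vertices. ∎

### *A.3 Proof of Lemma 1*

*Proof*
Assume $I\models F_i$, let $\mathbf p$ list the outputs, and let $\mathbf u\le\mathbf p$. By the remark on negation in Section 2.1 and induction, $C^*$ and $D^*$ are equivalent to $C$ and $D$. Thus $F_i^*(\mathbf u)$ says that $A^*$ implies $H^*$ in every instance of (1) where $C\wedge\neg D$ holds. If $A^*$ holds in such an instance, then $A$ and $H$ are true in $I$, so the instance gives an edge from $H$ to $A$.

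Consequently $F_i^*(\mathbf u)$ holds iff the set consisting of $\top$ and the atoms of $\mathbf u$ is closed under predecessors in the support graph. The least such set consists of the nodes that have a path to $\top$. So $I$ is stable iff all nodes have such a path. This holds iff a derivation exists, as one sees by selecting successors along shortest paths. ∎

### *A.4 Proof of Theorem 3*

Atoms $p(u)$ and $p(u,u)$ are *point atoms* at $u$. For $u\ne v$, atoms $p(u,v)$ and $p(v,u)$ are *pair atoms* on $u,v$.

Let $\Sigma$ consist of the sets of visible atoms of the forms $p(x)$, $p(x,x)$. Let $\Delta$ consist of the nonempty sets of visible atoms of the forms $p(x,y)$, $p(y,x)$. A simple graph over these alphabets describes an interpretation $V$ of $\mathbf v$ by listing its true atoms, with $x$ read as the tail and $y$ as the head of an arc. Every finite interpretation is described in this way, up to isomorphism. We call a function of $V$ a partition function if it agrees with one on all these descriptions.

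An extension $I$ of $V$ to the hidden predicates is *local* if all its true pair atoms are on adjacent vertices. Every stable model of a guarded linear program is local. Indeed, by Theorem 1 and Lemma 1, a true hidden pair atom on $u,v$ has an outgoing edge in some support graph. The instance that gives this edge assigns $u$ and $v$ to the two variables, and its guard is true.

Let $m_i(I)$ be 1 if $I\models F_i$ and 0 otherwise. Let $n_i(I)$ be the number of nonempty sets of atom nodes that no edge of the $i$th support graph leaves. The nodes without a path to $\top$ form such a set if there are any, and no member of such a set reaches $\top$. Hence $n_i(I)>0$ iff $d_i(I)=0$.

*Lemma 4*
Take finitely many linear modules whose rules are guarded by predicates in $\mathbf v$. For every polynomial $\Theta$ with rational coefficients,

$$V\mapsto\sum_{I\text{ a local extension of }V}\Theta\big((m_i(I),d_i(I),n_i(I))_i\big)$$

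is a partition function, and a presentation can be computed.

*Proof*
**Annotations.** The *annotation* of a local extension $I$ enlarges the labels of the graph. The label of a vertex $v$ records

1. the true point atoms at $v$;
2. the truth value at $v$ of each subformula of a rule that begins with a counting quantifier (such a formula has at most one free variable);
3. for each module, the edges of its support graph among $\top$ and the point atoms at $v$.

The label of an arc records its true pair atoms and copies of the labels of its two ends.

Let $b\ge1$ be at least as large as every bound in a counting quantifier. We claim that the $b$-census of a labeling determines whether it is an annotation and, if so, determines each $m_i(I)$.

The correctness of the copies can be read off the profiles. The recorded atoms define a local extension $I$. We check item 2 by induction on subformulas. Consider $\exists^{\ge j}y\,G$, and assume that the values recorded for its proper subformulas are correct. The case of a quantifier over $x$ is symmetric.

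- Suppose $x$ is free. Because of the guard, a witness for $x=v$ is $v$ itself or a neighbor of $v$. The label of $v$ tells whether $v$ is a witness, and the label of the connecting arc tells whether a neighbor is one. Distinct arcs lead to distinct neighbors. So the profile of $v$ determines the correct value.
- Suppose the formula is a sentence. Then each vertex label tells whether that vertex is a witness. So the census determines the correct value, and whether all vertices record it.

An instance of a rule with two distinct nonadjacent elements has a false guard. Every other instance can be evaluated from one vertex label or one arc label. So the profiles that occur determine whether item 3 is correct and whether the rules hold. This proves the claim.

By Proposition 1(c), the indicator of annotations is a partition function, and on annotations so is each $m_i$.

**The numbers $n_i$.** Enlarge the labels further to mark a set of atom nodes, and copy the marks of each vertex to its arcs. The census determines whether the copies are correct, whether the set is nonempty, and whether an edge leaves it. Summing over the markings by Proposition 1(b) gives $n_i$.

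**The numbers $d_i$.** We use the matrix-tree theorem, as van Bremen and Kuželka (2021) do for a single tree in two-variable model counting. Index a matrix $L$ by the point atoms at vertices and the pair atoms on arcs whose predicates are outputs of $\mathbf F_i$. Add dummy indices so that all vertices and arcs have equally many. Write $\mathbf e_q$ for the unit row vector of an index $q$, and put $\mathbf e_\top=0$. The row of a true atom $q$ is

$$\sum_{q'\text{ a successor of }q}(\mathbf e_q-\mathbf e_{q'}).$$

The row of every other index $q$ is $\mathbf e_q$.

Expand $\det L$ by linearity in the rows. There is one term for each selection of successors. If the selection has a cycle, then the rows on the cycle sum to zero, and the term is 0. Otherwise its matrix is the identity minus a nilpotent matrix, and the term is 1. So $\det L=d_i(I)$.

An edge of the support graph either involves a single element and is recorded in item 3, or involves two adjacent elements. In the second case, every instance that produces it assigns exactly these two elements, so the label of their arc determines it. Hence $L$ has the form required in Proposition 1(d).

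Finally, form $\Theta$ of these functions, multiply by the indicator of annotations, and sum over the enlarged labels. Every local extension has exactly one annotation, so the result is the stated function. ∎

*Theorem 3*
(a) $K$-ambiguity of guarded linear programs is decidable. (b) Modular equivalence of finitely ambiguous guarded linear programs is decidable.

*Proof*
By Theorem 1 and Lemma 1, $I$ is a stable model of $P$ iff $m_i(I)d_i(I)>0$ for every $i$.

For a public module, $m_i$, $d_i$ and $n_i$ depend only on $V$. They are partition functions, by Lemma 4 applied to that module with no hidden predicates. Put

$$\mathit{yes}_P=\prod_{i\text{ public}}m_id_i,\qquad \mathit{no}_P=\sum_{i\text{ public}}(1-m_i+n_i).$$

Both functions are nonnegative, and at each $V$ exactly one is positive. The first is positive iff $V$ is stable for all public modules.

Let $r_K(d)=\prod_{j=1}^K(1-d/j)$. This polynomial is 1 at $0$, is zero at $1,\dots,K$, and is nonzero above $K$. All sums over $I$ below range over the local extensions of $V$.

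(a) Consider

$$\mathit{yes}_P(V)\cdot\sum_I\Big(\prod_{i\text{ private}}m_i(I)\,d_i(I)\Big)\sum_{i\text{ private}}r_K(d_i(I))^2 .$$

Every contribution is nonnegative. The contribution of $I$ is positive iff $I$ is stable and some private module has more than $K$ derivations. So $P$ is $K$-ambiguous iff this partition function vanishes for all $V$. Theorem 2 decides whether it does.

(b) Use (a) with $K=1,2,\dots$ until both programs are found to be $K$-ambiguous. Put

$$h_P(V)=\sum_I\ \prod_{i\text{ private}}m_i(I)\big(1-r_K(d_i(I))\big).$$

Suppose $\mathit{yes}_P(V)>0$. A stable $I$ contributes 1, because $1\le d_i(I)\le K$ for all private $i$. Any other $I$ has $m_i(I)=0$ or $d_i(I)=0$ for some private $i$, and contributes 0. So $c_P(V)=h_P(V)$. If instead $\mathit{no}_P(V)>0$, then $c_P(V)=0$.

It follows that $P$ and $P'$ are modularly equivalent iff

$$\mathit{yes}_P\,\mathit{yes}_{P'}\,(h_P-h_{P'})^2+\mathit{yes}_P\,\mathit{no}_{P'}\,h_P^2+\mathit{no}_P\,\mathit{yes}_{P'}\,h_{P'}^2$$

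vanishes for all $V$. This is a partition function by Lemma 4 and Proposition 1(a), so Theorem 2 applies. ∎

### *A.5 Proof of Theorem 4*

It is undecidable whether a finite set of tiles, with horizontal and vertical compatibility relations, tiles some finite torus (Gurevich and Koryakov 1972). Given such a set, let $\mathbf T$ be a module without outputs whose guarded constraints say that

- the binary inputs $e_1,e_2,e_3$ are graphs of permutations, which we denote by the same letters;
- the unary input $\mathit{at}$ holds for exactly one element $o$;
- unary inputs assign one tile to each element, and the tiles are horizontally compatible along $e_1$ and vertically compatible along $e_2$.

Put $w_1=e_3e_1e_2$ and $w_2=e_3e_2e_1$. A model of $\mathbf T$ is *commuting* if $w_1=w_2$. It is *ranked* if its universe has a linear order in which $w_1(u)<u$ and $w_2(u)<u$ for all $u\ne o$.

*Lemma 5*
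The tiles tile a torus iff $\mathbf T$ has a finite commuting model, iff it has a finite ranked model.

*Proof*
Given a tiled torus, let $e_1,e_2$ be the two shifts, and choose $e_3$ so that $w_1=w_2$ is a single cycle. Ordering the elements by the number of steps to $o$ shows that this model is ranked.

Let $u_0<u_1<\cdots$ be the elements of a ranked model. Then $u_0=o$. By injectivity and induction, $w_j(u_i)=u_{i-1}$ for $i\ge1$ and $j=1,2$. The two permutations agree away from $o$, so they are equal, and the model is commuting.

In a finite commuting model, $e_1e_2=e_2e_1$. Giving $(i,j)$ the tile of $e_1^ie_2^j(o)$ defines a doubly periodic tiling, and so a tiling of a torus. ∎

For a unary predicate $p$, the *chain rules* are

$$\begin{array}{lll}
q_1(x)\leftarrow p(y),e_3(x,y).\quad&q'_1(x)\leftarrow q_1(y),e_1(x,y).\quad&p_1(x)\leftarrow q'_1(y),e_2(x,y).\\
q_2(x)\leftarrow p(y),e_3(x,y).&q'_2(x)\leftarrow q_2(y),e_2(x,y).&p_2(x)\leftarrow q'_2(y),e_1(x,y).
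\end{array}$$

They are guarded and linear, and they derive $p_j(u)$ from $p(w_j(u))$.

*Proof of Theorem 4*
Every program below includes $\mathbf T$. Its constraints are placed in a module without outputs.

(a) Take one module consisting of the chain rules and

$$p(x)\leftarrow\mathit{at}(x).\qquad p(x)\leftarrow p_1(x),\,p_2(x).$$

Add the constraint $\leftarrow not\ p(x)$. The rules derive $p$ everywhere iff the input is ranked. So the program has a finite stable model iff a torus can be tiled. With all predicates visible, it is equivalent to its extension by the constraint $\top\to\bot$ iff no torus can be tiled.

(b) Take one module consisting of the chain rules, their converses (obtained by exchanging the two unary atoms in each rule), and the fact $p_1(x)\vee p_2(x)$. Add constraints that make all seven outputs true everywhere. This module has no negation, so its stable models are its minimal models.

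The chain rules and their converses divide the output atoms into classes of atoms that must have the same truth value. There is one class for each element $u$. It contains $p(u)$, $p_1(w_1^{-1}(u))$, $p_2(w_2^{-1}(u))$ and four intermediate atoms.

A smaller model arises by deleting a nonempty union of classes that contains no pair $p_1(v),p_2(v)$. This is possible iff some single class contains no such pair, that is, iff $w_1\ne w_2$. So a stable model exists exactly on the commuting inputs. Conclude as in (a).

(c) Let $P$ be $\mathbf T$. Let $P'$ add the choice $\{p(x)\}$, constraints saying that $p$ holds for exactly one element, the chain rules, and $\leftarrow p_1(x),p_2(x)$. Each new predicate is hidden and has its own module. These modules are nonrecursive, so $P'$ is 1-ambiguous.

A model of $\mathbf T$ extends to a stable model of $P'$ iff $w_1^{-1}(u)\ne w_2^{-1}(u)$ for some $u$. Hence the two programs have the same visible restrictions iff there is no finite commuting model.

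(d) Add an input $e_4$ that is constrained to be a permutation. A module $r(x)\leftarrow\mathit{at}(x)$, $r(x)\leftarrow r(y),e_4(x,y)$ and the constraint $\leftarrow not\ r(x)$ force it to be a single cycle.

Add the choices $\{s_j(x)\}\leftarrow not\ \mathit{at}(x)$ for $j=1,2$, and require that every $u\neq o$ satisfy $s_1$ or $s_2$. Call $u$ *double* if it satisfies both. Add the linear module consisting of the chain rules and

$$p(x)\leftarrow\mathit{at}(x).\qquad p(x)\leftarrow p_j(x),\,s_j(x).\quad(j=1,2)$$

Add the constraint $\leftarrow not\ p(x)$.

Finally, add the choice $\{\mathit{odd}(x)\}\leftarrow not\ \mathit{at}(x)$. Require, for $u\ne o$, that $\mathit{odd}(u)$ differ from $\mathit{odd}(e_4(u))$ exactly when $u$ is double. This determines $\mathit{odd}$, and $\mathit{odd}(e_4(o))$ holds iff the number of double elements is odd. The program $P$ forbids this atom, and $P'$ requires it. All outputs are hidden.

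Fix an input $V$ that satisfies $\mathbf T$ and in which $e_4$ is a single cycle. On other inputs neither program has a stable model. Regard each pair $(u,j)$ with $u\ne o$ as an arc from $u$ to $w_j(u)$, and call it *selected* if $s_j(u)$ holds. Then

$$c_P(V)-c_{P'}(V)=\sum(-1)^{\text{number of double elements}}, \tag{A5}$$

where the sum ranges over the selections in which every element reaches $o$ along selected arcs. We show that (A5) is 1 if $V$ is ranked and 0 otherwise.

Consider the following search, which starts with $Z=\{o\}$. While there is an unexamined arc from outside $Z$ into $Z$, examine the first one in a fixed order. If it is selected, add its tail to $Z$. A selection occurs in (A5) iff the search *succeeds*, meaning that $Z$ becomes the whole universe.

Group these selections by the run of the search. The selections with a given successful run are obtained by choosing independently at each $u\ne o$.

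- If $u$ entered $Z$ through its first examined arc, its other arc was never examined. It has two options, and their signs are opposite.
- If $u$ entered through its second examined arc, it has one option, with sign $+1$.

So a successful run contributes 1 if the first examined arc of every element is unselected and the second is selected. Otherwise it contributes 0.

These prescribed answers determine a single run. If it succeeds, the order of entry into $Z$ shows that $V$ is ranked. Conversely, suppose that $V$ is ranked and the run stops early. Then both arcs of the least element outside $Z$ lead into $Z$. Both have been examined, so that element has entered $Z$, a contradiction. This proves the claim about (A5).

Every ranked model of $\mathbf T$ can be equipped with a cycle $e_4$. By Lemma 5, $P$ and $P'$ are therefore modularly equivalent iff no torus can be tiled. ∎
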